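# How Much Optimism Do Hierarchical Bandits Need?

Claude

*Autonomous unpublished manuscript*

### A threshold for HOO and the almost sure failure of UCT

**Domain:** Optimization - Machine Learning

**Abstract** Tree searches such as HOO and UCT score a cell by the average of all rewards collected inside it. We determine how much optimism such an average requires. First, the unmodified HOO algorithm keeps its regret bound when the function is smooth only along the cells that contain a maximizer, which settles an open question. Second, on samples of a Matérn process of smoothness $\alpha<2$ in any dimension $D$, this assumption is also necessary up to a constant factor. The critical bias at depth $h$ has order $2^{-\alpha h/D}\sqrt{\log h}$, and across it the regret jumps from $\sqrt n\,\mathrm{polylog}(n)$ to linear. Third, on almost every such sample, UCT converges more slowly than every iterated logarithm. For $\alpha\ge1$, the last two results concern samples whose maximizer is interior.

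**Keywords** — global optimization, hierarchical bandits, Monte-Carlo tree search, Gaussian processes, cumulative regret, simple regret.

## Introduction

A hierarchical optimizer splits the domain recursively and treats each split as a two-armed bandit. UCT (Kocsis and Szepesvári 2006) scores a cell by its average reward plus a confidence term. HOO (Bubeck et al. 2011) adds a depth-dependent bias, which should cover the difference between that average and the best value in the cell. The average is hard to analyze, because it is taken over points chosen by the algorithm itself.

Shang (2017) raised two questions on this subject. The first is whether HOO works under the *local smoothness* assumption of Grill et al. (2015), which constrains one cell per depth. The known analysis of HOO needs a weak Lipschitz property at all near-optimal points. Grill et al. (2015) modify the algorithm to avoid it. Shang (2017) and Shang et al. (2019) turn to HCT (Azar et al. 2014) and leave the case of HOO open.

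The second question is how locally smooth functions relate to the Gaussian process samples of Bayesian optimization. Tree searches for such samples calibrate their bias on all cells simultaneously (Shekhar and Javidi 2018, Grosse et al. 2023), and this does not tell how much bias is needed. Near-optimal points have been counted for Brownian motion (Grill et al. 2018). Regret close to $\sqrt n$ has been obtained for that process (Wang et al. 2022) and for twice differentiable samples (Scarlett 2018, Iwazaki 2025).

One may also hope that typical functions need no bias at all. Coquelin and Munos (2007), with a correction by Orseau and Munos (2024), showed that UCT can need a tower of exponentials of rounds. Their example is a finite tree designed for that purpose, and it says nothing about natural priors.

**Contribution** We prove three results.

(i) HOO attains the regret $O(n^{(d+1)/(d+2)}(\log n)^{1/(d+2)})$ under local smoothness alone (Corollary 4).

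(ii) We find the exact order of the local smoothness of Matérn samples. HOO has near-$\sqrt n$ regret with a valid bias of this order, and linear regret with a bias smaller by a constant factor (Theorem 8).

(iii) UCT fails on almost every such sample, for every exploration constant and even without noise (Theorem 10).

**Structure** Section 1 defines the algorithms and Section 2 analyzes HOO. Section 3 describes a Gaussian sample near its maximum, and Section 4 draws the consequences for both algorithms. The proofs are in the appendices.

## 1 Hierarchical Optimization

### 1.1 Problem Formulation

Let $f:\mathcal X\to\mathbb R$ be bounded, with a maximizer $x^*$. Write $f^*=f(x^*)$, $\Delta=f^*-f$ and $\bar\Delta=\sup\Delta$. In round $t$ the learner picks $x_t$ and observes $f(x_t)+\zeta_t$. The noise $\zeta_t$ is centered and $\sigma$-sub-Gaussian given $f$, the past, and the choices made in round $t$. The cumulative regret is $R_n=\sum_{t\le n}\Delta(x_t)$.

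A binary hierarchical partition of $\mathcal X$ is given, and we identify nodes with cells. We call $v_h$ the cell of depth $h$ that contains $x^*$, and $w_h$ its sibling. We set $\omega_h=\sup_{v_h}\Delta$.

**Definition 1** (Near-optimal cells). *$\mathcal N_h(y)$ is the number of cells $u$ of depth $h$ with $\inf_u\Delta\le y$.*

### 1.2 HOO and UCT Algorithms

Each round starts at the root and repeatedly selects the child with the larger score, until it reaches an unvisited node. It then evaluates any point of that cell. Unvisited nodes have score $+\infty$, and ties are broken arbitrarily. We say that the round *visits* all nodes on its path.

Let $T_u$ be the number of visits to $u$. Let $R_u$ and $Z_u$ be the sums of $\Delta(x_t)$ and of $\zeta_t$ over these visits. The average reward of a visited node is
$$\hat\mu_u=f^*-\frac{R_u}{T_u}+\frac{Z_u}{T_u},$$
and its count is one plus the sum of the counts of its children. Fix $c>0$ and put $\beta(t)=c\sqrt{\log t}$.

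**HOO** takes a positive bias sequence $(b_h)$. After $t$ rounds, a visited node $u$ of depth $h$ with children $u',u''$ has score $B_u$, where
$$U_u=\hat\mu_u+\frac{\beta(t)}{\sqrt{T_u}}+b_h,\qquad B_u=\min\{U_u,\max\{B_{u'},B_{u''}\}\}.$$
For HOO we assume $c^2\ge8\sigma^2$. The original algorithm has rewards in $[0,1]$, $\sigma=1/2$, $c=\sqrt2$ and $b_h=\nu\rho^h$.

**UCT** uses the score $\hat\mu_u+\beta(P)/\sqrt{T_u}$, where $P$ is the count of the parent of $u$. For UCT, $c>0$ is arbitrary.

## 2 HOO under Local Smoothness

### 2.1 Analysis

**Assumption 1** (Local smoothness). *$\omega_h\le b_h$ for every $h\ge0$.*

Let $\mathcal E_t(\theta)$ be the event that $|Z_u|\le\theta\beta(t)\sqrt{T_u}$ for every node $u$ after $t$ rounds. Let $\tau$ be the last $t$ at which $\mathcal E_t(1)$ fails, or $0$ if there is none.

**Lemma 2.** *Under Assumption 1 and on $\mathcal E_t(1)$, every node $u$ of depth $h$ visited in round $t+1$ satisfies, just before that round,*
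$$R_u\le b_hT_u+2\beta(t)\sqrt{T_u}.$$

**Theorem 3.** *Under Assumption 1, write $N_h=\mathcal N_h(2b_h)$. For all $n\ge2$ and $H\ge1$, HOO satisfies*
$$R_n\le\bar\Delta(1+\min\{\tau,n\})+nb_H+2\beta(n)\sqrt{nN_H}+\sum_{h=1}^HN_{h-1}\Big(3\bar\Delta+\frac{16\beta(n)^2}{b_h}\Big).$$
*Moreover, $\mathbb P(\tau\ge s)\le4/s$ for all integers $s\ge1$.*

**Corollary 4.** *Suppose Assumption 1 holds with $b_h=\nu\rho^h$, $\rho\in(0,1)$, and $\mathcal N_h(2\nu\rho^h)\le C\rho^{-dh}$ for all $h$. Then*
$$\mathbb E[R_n]=O\big(n^{(d+1)/(d+2)}(\log n)^{1/(d+2)}\big).$$

### 2.2 Discussion

The obstacle identified by Shang (2017) is that a near-optimal cell may contain very bad points. Lemma 2 avoids it. If HOO evaluates such points often, the average of the cell drops and the cell stops being selected. Bounding a sub-learner's regret through its own empirical reward is a known device in bandit model selection (Abbasi-Yadkori et al. 2020, Cutkosky et al. 2020).

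Corollary 4 is the guarantee that the analysis of POO (Grill et al. 2015) asks of its subroutine.

## 3 Gaussian Process Samples

### 3.1 Priors

**Assumption 2** (Prior). *The domain is $\mathcal X=[0,1]^D$, and cells are halved along the coordinates in cyclic order. The function $f$ is the restriction of a continuous, centered, stationary Gaussian process on $\mathbb R^D$. Its spectral density $S(\lambda)$ lies between two positive multiples of $(1+\|\lambda\|_2^2)^{-\alpha-D/2}$, where $0<\alpha<2$.*

This covers the Matérn kernels of smoothness $\alpha$, including $1/2$ and $3/2$. The maximizer $x^*$ is almost surely unique (Kim and Pollard 1990, Lemma 2.6). Let $\mathcal I$ be the event that it is interior to $\mathcal X$.

**Proposition 5.** *We have $\mathbb P(\mathcal I)>0$, and $\mathbb P(\mathcal I)=1$ if $\alpha<1$. On the interior of $\mathcal X$, the law of $x^*$ is absolutely continuous.*

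### 3.2 Analysis

We write $|\cdot|$ for the sup norm. The letter $C$ denotes deterministic constants that may change from line to line. A *$j$-cube* is a cell of depth $jD$, that is, a dyadic cube of side $2^{-j}$. We put $Q_j=v_{jD}$ and
$$y_j=j2^{-j\alpha},\qquad M_j=\mathcal N_{jD}(y_j),\qquad W_j=2^{j\alpha}\omega_{jD}.$$

**Theorem 6.** *Under Assumption 2, the following hold almost surely.*

(i) *$M_j\le j^{2D/\alpha+2}$ for all large $j$.*

(ii) *On $\mathcal I$, for all large $j$, we have $W_j\le C\sqrt{\log j}$ and $\sum_{j<i\le2j}W_i\le Cj$.*

(iii) *There is a random $a>0$ such that $\Delta(x)\ge a|x-x^*|^3$ on $\mathcal X$.*

For a $j$-cube $Q$ with lower corner $q$, let $\psi_Q(x)=\psi(2^j(x-q))$. The next result says that every smooth shape appears around the maximizer, with an amplitude of the largest order that (ii) allows.

**Theorem 7** (Every shape occurs). *Let $\psi\in C_c^\infty(\mathbb R^D)$ be nonnegative and nonzero, and let it vanish on a $p$-cube $Q^\circ$, $p\ge1$. There is $\kappa>0$ with the following property. Almost surely on $\mathcal I$, for every large power of two $J$, there is $j\in(J,2J]$ such that $Q_{j+p}$ is the rescaled copy of $Q^\circ$ in $Q_j$, and*
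$$\varepsilon\,\psi_{Q_j}\le\Delta\le\varepsilon\,(\psi_{Q_j}+1)\ \text{ on }Q_j,\qquad\text{where }\varepsilon=\kappa\sqrt{\log J}\;2^{-j\alpha}.$$

### 3.3 Discussion

Theorem 7 is in the spirit of Strassen's (1964) functional law of the iterated logarithm. The difficulty is that it holds at the random point $x^*$, and no Markov property is available. The proof lowers the sample around $x^*$ without moving the maximizer. This has a small cost in probability, and it can be done at many scales with disjoint outcomes.

## 4 Hierarchical Optimization of Gaussian Samples

Assumption 2 is in force throughout this section.

### 4.1 A Threshold for HOO

Let $\ell_h=2^{-\alpha h/D}\sqrt{\log(h+3)}$.

**Theorem 8.** *There are constants $0<\kappa_-\le\kappa_+<\infty$, depending only on the prior, such that for every bias sequence the following hold almost surely on $\mathcal I$.*

(i) *$\kappa_-\le\limsup_h\omega_h/\ell_h\le\kappa_+$.*

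(ii) *If $b_h=\Theta(\ell_h)$ and Assumption 1 holds, then HOO has $R_n\le\sqrt n(\log n)^C$ for all large $n$.*

(iii) *If $b_h\le\kappa_-\ell_h$ for all large $h$, then some neighborhood of $x^*$ receives only $O(\log n)$ of the first $n$ evaluations of HOO, and $\liminf_nR_n/n>0$.*

Take $b_h=2\kappa_+\ell_h$ and enlarge finitely many terms. By (i), case (ii) then applies with conditional probability as close to one as desired. The two regimes are thus separated by a constant factor. For the usual parameters we obtain the following.

**Corollary 9.** *Let $b_h=\nu\rho^h$ with $\rho=2^{-\alpha'/D}$ and $\alpha'>0$. Almost surely on $\mathcal I$:*

- *If $\alpha'\ge\alpha$, HOO has linear regret, however large $\nu$ is.*
- *If $\alpha'<\alpha$, then $\nu^*=\sup_h\omega_h\rho^{-h}$ is finite. When $\nu\ge\nu^*$, we have $R_n\le n^{(d+1)/(d+2)}(\log n)^C$ for all large $n$, with $d=D(1/\alpha'-1/\alpha)$.*

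### 4.2 The Failure of UCT

Write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates.

**Theorem 10.** *Run UCT with any $c>0$. Almost surely on $\mathcal I$, for every $k\ge1$ and all large $n$,*
$$\#\Big\{t\le n:\ \Delta(x_t)\le\frac1{\log^{(k)}n}\Big\}\le\log^{(k)}n\qquad\text{and}\qquad R_n\ge\frac n{\log^{(k)}n}.$$
*If cells are evaluated at their centers, then also $\min_{t\le n}\Delta(x_t)\ge1/\log^{(k)}n$.*

### 4.3 Comparison

The last statement shows that no rule for recommending an evaluated center can repair UCT. It holds without noise too. In that case a uniform grid of $n$ points has error $O(n^{-\alpha/D}\sqrt{\log\log n})$, by Theorem 6(ii).

*Remark 1.* Both theorems hold almost surely for Brownian motion on $[0,1]$, with $\alpha=1/2$. They depend on $f$ only through $\Delta$. By Girsanov's theorem, the increments of a suitably scaled stationary Ornstein–Uhlenbeck process have a law equivalent to Wiener measure.

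## Conclusion

Local smoothness suffices for HOO on every function. On Matérn samples it is also necessary, up to a constant factor. The configurations that defeat UCT appear almost surely around the maximum of these samples.

**Future Work** Our lower bounds are asymptotic, and their constants are far from practical. We do not identify a single critical constant in Theorem 8. We also do not treat $\alpha\ge2$, or boundary maximizers when $\alpha\ge1$.

# Appendices

## A Regret Analysis for HOO

Let $u$ be a fixed node, or the node first visited in a fixed round. Visits are decided before the noise is drawn, so $\exp(\lambda Z_u-\lambda^2\sigma^2T_u/2)$ is a supermartingale for every real $\lambda$. The maximal inequality gives
$$\mathbb P\big(\text{at some time, }T_u\le s\text{ and }|Z_u|\ge y\big)\le2e^{-y^2/(2\sigma^2s)}.\tag{1}$$
After $t$ rounds there are $t$ visited nodes, each with at most $t$ visits. Since $c^2\ge8\sigma^2$, a union bound yields
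$$\mathbb P(\mathcal E_t(\theta)^c)\le2t^{2-4\theta^2}.\tag{2}$$
Summing this for $\theta=1$ over $t\ge s$ gives $\mathbb P(\tau\ge s)\le4/s$.

*Proof of Lemma 2.* On $\mathcal E_t(1)$, every visited $v_h$ has $U_{v_h}\ge f^*-\omega_h+b_h\ge f^*$. Backward induction from the first unvisited $v_h$ gives $B_{v_0}\ge f^*$.

The $B$-values are nondecreasing along the selected path, and $U_u\ge B_u$. Hence $U_u\ge f^*$ at every previously visited node of the path. This reads $R_u\le b_hT_u+Z_u+\beta(t)\sqrt{T_u}$, and $Z_u\le\beta(t)\sqrt{T_u}$. For the unvisited node the claim is trivial. □

*Proof of Theorem 3.* **Step 1: A frontier of cells.** Let $I_0$ contain only the root. Let $I_h$ consist of the children $u$ of nodes of $I_{h-1}$ that have $\inf_u\Delta\le2b_h$, so that $|I_h|\le N_h$. Let $F$ consist of $I_H$ and, for each $1\le h\le H$, the children of $I_{h-1}$ outside $I_h$. It has at most $2N_{h-1}$ nodes of depth $h$.

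A round either visits exactly one node of $F$, or ends at a node of some $I_h$ with $h<H$. Therefore
$$R_n\le\bar\Delta\sum_{h<H}N_h+\sum_{u\in F}R_u.$$

**Step 2: Regret inside the frontier.** The nodes of $F$ that are not visited after round $\tau+1$ contribute at most $\bar\Delta\min\{\tau+1,n\}$ in total.

For any other $u\in F$, of depth $h$, let $T'$ and $R'$ be its statistics just before its last visit. Then $R_u\le R'+\bar\Delta$, and Lemma 2 gives
$$R'\le b_hT'+2\beta(n)\sqrt{T'}.$$
By Cauchy–Schwarz, the terms $R'$ over $u\in I_H$ sum to at most $nb_H+2\beta(n)\sqrt{nN_H}$. If $u\notin I_h$, we also have $R'\ge2b_hT'$. This forces $\sqrt{T'}\le2\beta(n)/b_h$, and so $R'\le8\beta(n)^2/b_h$. Adding these bounds proves the theorem. □

*Proof of Corollary 4.* We have $\mathbb E\min\{\tau,n\}=O(\log n)$. The other terms are
$$O\big(n\rho^H+\sqrt{n\rho^{-dH}\log n}+\rho^{-(d+1)H}\log n\big).$$
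Choose $H$ with $\rho^H$ of order $(\log n/n)^{1/(d+2)}$. □

## B Gaussian Samples near Their Maximum

We use the Cameron–Martin theorem (Bogachev 1998, Chapter 2) in the following form. For nonzero $g\in C_c^\infty(\mathbb R^D)$, the squared Cameron–Martin norm $\|g\|^2$ is a constant multiple of $\int|\hat g|^2/S$. There is a measurable function $\xi(g)$ of $f$, with law $\mathcal N(0,\|g\|^2)$, that is independent of $f-\xi(g)g/\|g\|^2$. For every Borel set $A$ of paths and every real $s$,
$$\mathbb P(f+sg\in A)=\mathbb E\big[\mathbf 1_A(f)\,e^{s\xi(g)-s^2\|g\|^2/2}\big].\tag{3}$$
For $\psi\in C_c^\infty$ and $0<r\le1$, a change of variables in the integral gives
$$\|\psi((\cdot-q)/r)\|\le C_\psi r^{-\alpha}.\tag{4}$$

### B.1 Proof of Theorem 6(i)

Fix a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[-1,1]^D$ and supported in $[-2,2]^D$. Let $j$ be large and $r=2^{-j}j^{2/\alpha}$. For a $j$-cube $Q$ with corner $q$, put $g=2y_j\varphi((\cdot-q)/r)$. By (4), $\|g\|\le C/j$.

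If $Q$ is counted in $M_j$, then $f+g$ exceeds $f^*$ somewhere in $Q$. Its maximizers then lie within $2r$ of $q$. Let $\pi_Q=\mathbb P(|x^*-q|\le2r)$. By (3) and Hölder's inequality with exponent $j$,
$$\mathbb P(Q\text{ is counted})\le\pi_Q^{1-1/j}e^{(j-1)\|g\|^2/2}\le C(\pi_Q+2^{-jD}).$$
For the last step, separate the cases $\pi_Q\ge2^{-jD}$ and $\pi_Q<2^{-jD}$. Since $\sum_Q\pi_Q\le(4r2^j+1)^D$, we obtain
$$\mathbb E[M_j]\le Cj^{2D/\alpha}.\tag{5}$$
Markov's inequality and the Borel–Cantelli lemma finish the proof. □

### B.2 Proof of Proposition 5

Adding a tall bump supported in the interior makes the maximizer interior with positive probability. By (3), $\mathbb P(\mathcal I)>0$.

Absolute continuity is known for $D=1$ (Samorodnitsky and Shen 2013). In general, call $x$ an $r$-peak if $f(x)>f(x')$ whenever $0<|x'-x|\le r$. Distinct $r$-peaks are more than $r$ apart. Their intensity measure is thus locally finite and translation invariant, hence a multiple of Lebesgue measure. An interior maximizer is an $r$-peak for some rational $r$, so it avoids any given null set almost surely.

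Now let $\alpha<1$, and let $\pi$ be the probability that $x^*$ lies on the face $\{x_1=1\}$. Let $m(t)$ be the maximum of $f$ on $[0,t]\times[0,1]^{D-1}$. Call $t$ a record if $m(t)$ is attained on $\{x_1=t\}$. Stationarity has two consequences:

- Each $t\in(0,1]$ is a record with probability at least $\pi$.
- The expectation $\mathbb E[m(t)-m(t-s)]$ is nonincreasing in $t$, since a slab of width $s$ is compared with a growing region. Telescoping gives $\mathbb E[m(1)-m(1-s)]\le Cs$.

Take $s=2^{-j\alpha}$. With probability at least $1-C/j$, we have $m(1)-m(1-s)\le y_j$. On this event, each record of the form $(k+\frac12)2^{-j}$ in $[1-s,1]$ gives a distinct cube counted in $M_j$. Thus
$$\mathbb E[M_j]\ge(\pi-C/j)\lfloor2^{j(1-\alpha)}\rfloor,$$
and (5) forces $\pi=0$. The other faces are treated in the same way. □

### B.3 Proof of Theorem 6(ii)

**Step 1: Independent scales.** Write $f=\sum_{i\ge0}f_i$ with independent stationary terms. The spectral density of $f_0$ is $S$ restricted to $\{|\lambda|\le1\}$. For $i\ge1$, that of $f_i$ is $S$ restricted to $\{2^{i-1}<|\lambda|\le2^i\}$.

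The process $F_i(z)=2^{i\alpha}f_i(2^{-i}z)$ has a spectral measure of mass at most $C$, supported in $[-1,1]^D$. All its partial derivatives therefore have variance at most $C$. By Sobolev's inequality and Gaussian concentration, the supremum of $|F_i|+\|\nabla^2F_i\|$ on a unit cube exceeds $y$ with probability at most $Ce^{-y^2/C}$. Define
$$Y_i(x)=\sup_{z\in\mathbb R^D}\frac{|F_i(z)|+\|\nabla^2F_i(z)\|}{(1+|z-2^ix|)^{\alpha/2}}.$$
Summing over unit cubes gives $\mathbb P(Y_i(x)>y)\le Ce^{-y^2/C}$. Also, $Y_i(x)\le2Y_i(x')$ when $|x-x'|\le2^{-i}$.

Union bounds over the corners of the $i$-cubes now show that almost surely, for all large $i$,
$$\sup_{\mathcal X}Y_i\le C\sqrt i,\qquad\sup_{\mathcal X}\sum_{l\le i}Y_l\le Ci.\tag{6}$$
The second bound uses independence and $\mathbb Ee^{Y_l(x)}\le C$. The first shows that $\sum_if_i$ converges uniformly on $\mathcal X$.

**Step 2: The scales at the maximizer.** Let $\mathcal S_i$ be the family of $i$-cubes containing a point where $f-f_i$ is within $y_i/2$ of its maximum on $\mathcal X$. This family is independent of $f_i$.

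By (6), eventually $\sup_{\mathcal X}|f_i|\le y_i/4$. Then $Q_i\in\mathcal S_i$ and $|\mathcal S_i|\le M_i\le i^{2D/\alpha+2}$.

Consider the event that $|\mathcal S_i|\le i^{2D/\alpha+2}$ and that $Y_i>C\sqrt{\log i}$ at the corner of some cube of $\mathcal S_i$. Conditioning on $\mathcal S_i$ shows that its probability is $O(i^{-2})$ for a large enough $C$. Hence, almost surely for all large $i$,
$$Y_i(x^*)\le C\sqrt{\log i}.\tag{7}$$

**Step 3: Second differences.** On $\mathcal I$, for large $j$ and $|u|\le2^{-j}$, both points $x^*\pm u$ lie in $\mathcal X$. Therefore
$$\Delta(x^*+u)\le\Delta(x^*+u)+\Delta(x^*-u)=\sum_i\big(2f_i(x^*)-f_i(x^*+u)-f_i(x^*-u)\big).$$
For $i\le j$, Taylor's formula bounds the $i$-th term by $C2^{-i\alpha}4^{i-j}Y_i(x^*)$. For $i>j$, the term is at most $C2^{-i\alpha}2^{(i-j)\alpha/2}Y_i(x^*)$. With $\gamma=\min\{2-\alpha,\alpha/2\}$, this gives
$$W_j\le C\sum_i2^{-\gamma|i-j|}Y_i(x^*).$$
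The first claim follows from (7) and the second from (6). The finitely many exceptional indices contribute $o(1)$. □

### B.4 Lowering a Sample

Fix a nonzero, nonnegative $\psi\in C_c^\infty$, on which constants may now depend. For a $j$-cube $Q$, let $g_Q=2^{-j\alpha}\psi_Q$. By (4), $\|g_Q\|\le C$. Put $\xi_j=\xi(g_{Q_j})$.

**Lemma 11.** (i) *Almost surely, $\xi_j\ge-C\sqrt{\log j}$ for all large $j$.*

(ii) *Let $A$ be a Borel set of paths with a unique maximizer, on which $\psi_{Q_j}(x^*)=0$ and $\xi_j\ge-y$. For $s\ge0$, the map $f\mapsto f-sg_{Q_j}$ on $A$ preserves $x^*$ and adds $sg_{Q_j}$ to $\Delta$. The image of $A$ has probability at least $e^{-sy-Cs^2}\mathbb P(A)$.*

*Proof.* (i) Let $G_Q$ be the event that all maximizers lie in $Q\cup\operatorname{supp}g_Q$. Adding a positive multiple of $g_Q$ preserves this event. Given $f-\xi(g_Q)g_Q/\|g_Q\|^2$, the event is therefore increasing in $\xi(g_Q)$. It is thus negatively correlated with $\{\xi(g_Q)<-y\}$. Each point belongs to at most $C$ of the sets $Q\cup\operatorname{supp}g_Q$, so
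$$\mathbb P(\xi_j<-y)\le\sum_Q\mathbb P(G_Q)\,\mathbb P(\xi(g_Q)<-y)\le Ce^{-y^2/C}.$$
We conclude by the Borel–Cantelli lemma.

(ii) The map lowers $f$ and leaves $f(x^*)$ unchanged, which proves the first assertion. Split $A$ according to the value of $Q_j$ and apply (3) to each part. The images of the parts are disjoint, because $Q_j$ is preserved. □

*Proof of Theorem 6(iii).* Take $\psi$ equal to $0$ on $[0,1]^D$ and to $1$ on $\{2\le|z|\le7\}$. Let
$$\Gamma_j=2^{j\alpha}\inf\{\Delta(x):x\in\mathcal X,\ 3\cdot2^{-j}\le|x-x^*|\le6\cdot2^{-j}\},$$
and let $A=\{\Gamma_j<j^{-2},\ \xi_j\ge-\log j\}$.

Apply Lemma 11(ii) with $s=kj^{-2}$, for each integer $0\le k\le j^2/\log j$. The map adds exactly $s$ to $\Gamma_j$, so the images are disjoint. Each has probability at least $\mathbb P(A)/C$. Hence $\mathbb P(A)\le Cj^{-2}\log j$, which is summable.

With Lemma 11(i), this gives $\Gamma_j\ge j^{-2}$ for all large $j$, and the claim follows near $x^*$. Away from $x^*$, it follows from continuity and uniqueness of the maximizer. □

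### B.5 Proof of Theorem 7

Let $s=\kappa\sqrt{\log J}$, and consider only the multiples $j$ of $p$ in $(J,2J]$. Call $j$ a *match* if it satisfies the conclusion of the theorem. Call it *ready* if:

- $Q_{j+p}$ is the copy of $Q^\circ$ in $Q_j$;
- $W_j\le s$;
- $\xi_j\ge-C\sqrt{\log J}$.

**Step 1: Many scales are ready.** We work almost surely on $\mathcal I$. The first condition prescribes one digit of each coordinate of $x^*$ in base $2^p$. By Proposition 5 and the law of large numbers, it holds for a fraction $2^{-pD}+o(1)$ of the indices. By Theorem 6(ii), the second condition fails for only $O(J/s)=o(J)$ indices. By Lemma 11(i), the third eventually holds for all indices.

So for all large $J$, at least $a_0J$ indices are ready, where $a_0=2^{-pD}/(2p)$.

**Step 2: Ready scales force a match.** Let $A$ be the event that at least $a_0J$ indices are ready and no index is a match. Let $A_j=A\cap\{j\text{ is ready}\}$, and let $A_j'$ be its image under $f\mapsto f-sg_{Q_j}$.

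On $A_j$ we have $0\le\Delta\le\varepsilon$ on $Q_j$, and the map adds $\varepsilon\psi_{Q_j}$ to $\Delta$. So $j$ is a match for every path in $A_j'$. The map changes neither $x^*$ nor the values of $\Delta$ on $Q_{j+p}$, so it creates no match at a larger index.

Thus $j$ is the largest match on $A_j'$, and the sets $A_j'$ are disjoint. By Lemma 11(ii),
$$1\ge\sum_j\mathbb P(A_j')\ge J^{-C\kappa-C\kappa^2}\sum_j\mathbb P(A_j)\ge a_0J^{1-C\kappa-C\kappa^2}\,\mathbb P(A).$$
Here $C$ does not depend on $\kappa$. For small $\kappa$ we get $\mathbb P(A)\le J^{-1/2}/a_0$, which is summable over powers of two. The Borel–Cantelli lemma and Step 1 conclude the proof. □

## C Proof of the Threshold for HOO

The following observation is used for both algorithms.

**Lemma 12.** *Let $\theta\in(0,1]$ and $s\ge1$. Suppose that up to the present time, whenever a node $v_l$ with $k<l\le k+m$ was selected with count $T\ge s$, its sibling had count at least $\theta T$. Then*
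$$T_{v_{k+m}}\le\max\{s+1,\ (1+\theta)^{-m}T_{v_k}\}.$$

*Proof.* If $T_{v_{k+m}}\ge s+1$, the hypothesis applies to the last selection of each $v_l$. Hence $T_{v_{l-1}}\ge1+T_{v_l}+\theta(T_{v_l}-1)\ge(1+\theta)T_{v_l}$. □

In this appendix, fix $m$ with $(1+120^{-2})^m\ge16$.

**Lemma 13.** *Let $1\le h<k$, and let $\varepsilon$ be small enough in terms of $c$. Suppose that:*

- *$\Delta\le\varepsilon$ on $w_h$;*
- *$\Delta\le9\varepsilon$ on $v_k$, and $\Delta\ge8\varepsilon$ on $v_k\setminus v_{k+m}$;*
- *$b_l\le\varepsilon$ for all $l\ge k$;*
- *$\mathcal E_t(0.9)$ holds for all $t\ge1/\varepsilon$.*

*Then HOO visits $v_k$ at most $\beta(n)^2/\varepsilon^2+1$ times in its first $n$ rounds, for every $n$.*

*Proof.* The value $B_u$ is at least the smallest $U$-value among $u$ and its visited descendants, whose counts are at most $T_u$. So on $\mathcal E_t(0.9)$, every visited node satisfies
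$$B_u\ge f^*-\sup_u\Delta+0.1\,\beta(t)/\sqrt{T_u}.\tag{8}$$
Suppose that some round $t+1$ visits $v_k$ while $T_{v_k}>\beta(t)^2/\varepsilon^2$, and take the first such round. Then $t\ge2$, so $t\ge T_{v_k}>c^2\varepsilon^{-2}\log2\ge1/\varepsilon$.

**Step 1: Few visits reach $v_{k+m}$.** Consider an earlier round $t'+1$ that selects $v_l$, with $k<l\le k+m$, at count $T\ge1/\varepsilon$. Then $\mathcal E_{t'}(0.9)$ holds. By minimality of $t$, we have $\varepsilon\le\beta(t')/\sqrt T$.

The sibling has a finite score, hence a count $T'\ge1$. From $B_{w_l}\le U_{v_l}$ and (8),
$$\frac{0.1\,\beta(t')}{\sqrt{T'}}\le10\varepsilon+\frac{1.9\,\beta(t')}{\sqrt T}\le\frac{12\,\beta(t')}{\sqrt T}.$$
So $T'\ge T/120^2$. By Lemma 12, after $t$ rounds $T_{v_{k+m}}\le\max\{1/\varepsilon+1,\ T_{v_k}/16\}$.

**Step 2: The cell $v_k$ is rejected.** A visit to $v_k$ has $\Delta\ge8\varepsilon$ unless it reaches $v_{k+m}$ or ends at one of $v_k,\dots,v_{k+m-1}$. At most $m$ visits end at those nodes. For small $\varepsilon$, the exceptions therefore number at most $T_{v_k}/8$, and $R_{v_k}\ge7\varepsilon T_{v_k}$. It follows that
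$$U_{v_k}\le f^*-7\varepsilon+1.9\varepsilon+\varepsilon<f^*-\varepsilon.$$
However, round $t+1$ passes through $v_h$. So $U_{v_k}\ge B_{v_k}\ge B_{v_h}\ge B_{w_h}\ge f^*-\varepsilon$ by (8), a contradiction. □

Let $V_0\supset V_1\supset\cdots$ be the cells containing $(\frac13,\dots,\frac13)$, and let $V_l'$ be the sibling of $V_l$. This point is interior to every $V_l$.

*Proof of Theorem 8.* (iii) The closures of $V_1'$ and of $V_{3D}=[\frac14,\frac38]^D$ are disjoint. Choose a dyadic cube $Q^\circ$ whose closure is interior to $V_{3D+m}$. Choose $\psi\in C_c^\infty$ with values in $[0,8]$, equal to $0$ on $V_1'\cup Q^\circ$ and to $8$ on $V_{3D}\setminus V_{3D+m}$. Let $\kappa$ be given by Theorem 7, and set $\kappa_-=\kappa/2$.

A match at scale $j$ gives the first two conditions of Lemma 13, with $h=jD+1$ and $k=jD+3D$. The sequence $\ell_l$ is eventually decreasing. So for large $J$ and $l\ge k$, we have $b_l\le\kappa_-\ell_{jD}\le\varepsilon$. By (2), $\mathcal E_t(0.9)$ holds almost surely for all large $t$.

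Since $\varepsilon\to0$ as $J\to\infty$, Lemma 13 applies to some match. Apart from the visits to $v_k$, at most $k$ rounds evaluate a point of $v_k$, namely those that end at an ancestor. The cell $v_k$ is a neighborhood of $x^*$, and $\Delta$ is bounded away from zero outside it. This proves (iii).

(i) At the same matches, $\omega_{jD}\ge8\varepsilon\ge\kappa_-\ell_{jD}$. The upper bound follows from Theorem 6(ii), since $\omega_h$ is nonincreasing.

(ii) For large $h$ and $j=\lfloor h/D\rfloor$, we have $2b_h\le y_j$. Thus $N_h\le2^DM_j\le h^C$ by Theorem 6(i). Apply Theorem 3 with $b_H$ of order $n^{-1/2}$, noting that $\tau$ is almost surely finite. □

*Proof of Corollary 9.* If $\alpha'\ge\alpha$, then $b_h=o(\ell_h)$ and Theorem 8(iii) applies. If $\alpha'<\alpha$, then $\nu^*<\infty$ by Theorem 8(i). For large $h$ and $j=\lfloor\alpha'h/(\alpha D)\rfloor$, we have $2b_h\le y_j$. So $N_h\le2^{h-jD}M_j\le\rho^{-dh}h^C$. Apply Theorem 3 with $\rho^H$ of order $n^{-1/(d+2)}$. □

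## D Lower Bound for UCT

We use a staircase of decoys, as in Coquelin and Munos (2007) and Orseau and Munos (2024). Here each decoy is a whole subtree of a continuous function, and the rewards are noisy.

Fix $K\ge3$. Put $\theta=(16K+21)^{-2}$, and now let $m$ satisfy $(1+\theta)^m\ge8K+8$. In the next lemma, depths are counted from an arbitrary node of the optimal path, which we rename $v_0$.

**Lemma 14.** *Let $m'\ge1$, and let $\varepsilon$ be small enough in terms of $K,m,m',c$. Put $G=(8K+9)\varepsilon$. Suppose that a fixed function satisfies the following.*

- *$\Delta\le G$ on $v_0$.*
- *For $1\le l\le K$, $\Delta\ge8l\varepsilon$ on $w_l$. The average of $\sup_u\Delta$ over the nodes $u$ lying $m'$ levels below $w_l$ is at most $(8l+2)\varepsilon$.*
- *$\Delta\ge8(K+1)\varepsilon$ on $v_K\setminus v_{K+m}$.*

*Then, with probability at least $1-C\varepsilon^\delta$, UCT visits $v_K$ at most $\varepsilon^{-3}$ times in its first $\exp^{(K-1)}(\varepsilon^{-3/4})$ rounds. The constants $C,\delta>0$ depend only on $K,m,m',c,\sigma$.*

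*Proof.* **Step 1: The noise.** Let $\eta=2^{-m'}/6$ and $\bar\beta(s)=\beta(\max\{s,1/\varepsilon\})$. We work on the event that
$$|Z_u|\le\eta\bar\beta(T_u)\sqrt{T_u}$$
at all times, for all nodes $u$ at most $K+m+m'$ levels below $v_0$.

By (1), a given node violates this with $2^i\le T_u<2^{i+1}$ with probability at most $2(\varepsilon2^{-i})^\delta$, where $\delta=\eta^2c^2/(8\sigma^2)$. So the event has probability at least $1-C\varepsilon^\delta$. On it, if such a node has been visited and its parent has count $P\ge1/\varepsilon$, then
$$(1-\eta)\frac{\beta(P)}{\sqrt{T_u}}\le\operatorname{score}(u)-f^*+\frac{R_u}{T_u}\le(1+\eta)\frac{\beta(P)}{\sqrt{T_u}}.\tag{9}$$

**Step 2: Inside a decoy, UCT does nearly as well as uniform sampling.** Let $u$ lie $m'-r$ levels below $w_l$, where $0\le r\le m'$. Let $\mu_u$ be the average of $\sup\Delta$ over its $2^r$ descendants $r$ levels down. Put $e_r=3\eta(2^r-1)$, so that $e_r+\eta\le\frac12$. We claim that at all times
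$$R_u\le\mu_uT_u+e_r\bar\beta(T_u)\sqrt{T_u}.\tag{10}$$

This is clear if $r=0$ or $T_u=0$. Otherwise we use induction on $r$. Let the children $u_1,u_2$ have averages $\mu_1\le\mu_2$ and counts $s_1,s_2$, so that $\mu_u=(\mu_1+\mu_2)/2$. For small $\varepsilon$ we have $2G/\varepsilon\le\eta\beta(1/\varepsilon)$.

Suppose first that $s_2\le s_1+1/\varepsilon+1$. Then
$$G+\mu_1s_1+\mu_2s_2\le\mu_uT_u+2G/\varepsilon.$$
Since $R_u\le G+R_{u_1}+R_{u_2}$, the induction hypothesis gives (10).

Otherwise, consider the last selection of $u_2$. Its count was $s=s_2-1\ge1/\varepsilon$, the count of $u_1$ was between $1$ and $s$, and the count of $u$ was some $P\in[1/\varepsilon,T_u]$. By (9) and the induction hypothesis, the score of $u_1$ was at least
$$f^*-\mu_1+(1-\eta-e_{r-1})\beta(P)/\sqrt s.$$
Since $u_2$ was selected, (9) shows that at that moment $R_{u_2}\le\mu_1s+(2\eta+e_{r-1})\beta(P)\sqrt s$. Hence, at the present time,
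$$R_u\le2G+\mu_1T_u+(2e_{r-1}+2\eta)\bar\beta(T_u)\sqrt{T_u}.$$
This proves (10), because $e_r=2e_{r-1}+3\eta$.

Combining (9) and (10), whenever $T_{v_{l-1}}\ge1/\varepsilon$ we have
$$\operatorname{score}(w_l)\ge f^*-(8l+2)\varepsilon.\tag{11}$$

**Step 3: The optimum stays hidden.** Let $L=\beta(1/\varepsilon)^2/\varepsilon^2$. For small $\varepsilon$, we have $\varepsilon^{-2}+4\le L\le\varepsilon^{-3}$. Let $t$ be the first round after which $T_{v_K}>L$. If there is none, we are done.

Suppose a node $v_l$ with $K<l\le K+m$ is selected by round $t$, at count $T\ge1/\varepsilon$. Then $T\le L$, so $\varepsilon\le\beta(P)/\sqrt T$. Its sibling has a count $T'\ge1$, and (9) gives
$$\frac{\beta(P)}{2\sqrt{T'}}\le G+\frac{3\beta(P)}{2\sqrt T}\le\frac{(16K+21)\beta(P)}{2\sqrt T}.$$
Thus $T'\ge\theta T$. By Lemma 12, up to time $t$,
$$T_{v_{K+m}}\le\max\{1/\varepsilon+1,\ T_{v_K}/(8K+8)\}.$$

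Now let $1\le l\le K$. All but $T_{v_{K+m}}+K+m$ of the visits to $v_l$ have $\Delta\ge8(l+1)\varepsilon$. If $T_{v_l}\ge\varepsilon^{-2}$ and $\varepsilon$ is small, the exceptions form a fraction at most $1/(4K+4)$. In that case, up to time $t$,
$$R_{v_l}\ge(8l+6)\varepsilon T_{v_l}.\tag{12}$$

**Step 4: The tower.** Let $n_l$ be the count of $v_l$ after round $t$. We have $n_l>L$ for $l\le K$. Apply (9), (11) and (12) to the last selection of $v_l$. This gives $4\varepsilon\le2\beta(n_{l-1})/\sqrt{n_l-1}$, and hence
$$c^2\log n_{l-1}\ge3\varepsilon^2n_l\qquad(1\le l\le K).$$
For $l=K$, the inequality $n_K>L$ yields $n_{K-1}\ge\varepsilon^{-3}$.

Whenever $n_l\ge\varepsilon^{-3}$, we have $\varepsilon^2n_l\ge n_l^{1/3}$. For small $\varepsilon$ it follows that $\log n_{l-1}\ge4n_l^{1/4}$, that is, $n_{l-1}^{1/4}\ge\exp(n_l^{1/4})$. Iterating, $t\ge n_0>\exp^{(K-1)}(\varepsilon^{-3/4})$. □

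*Proof of Theorem 10.* **Step 1: The shape.** Take $K=k+3$. Choose a dyadic cube $Q^\circ$ whose closure is interior to $V_{K+m}$. Choose a nonnegative $\psi\in C_c^\infty$ that equals, on $[0,1]^D$,
$$8(K+1)(1-\chi)-\sum_{l=1}^K8(K+1-l)\chi_l.$$
Here $\chi$ and the $\chi_l$ are smooth, with values in $[0,1]$. The function $\chi$ is supported in the interior of $V_{K+m}$ and equals $1$ on $Q^\circ$. Each $\chi_l$ is supported in the interior of $V_l'$, and its mean there is so close to $1$ that the mean of $\psi$ on $V_l'$ is below $8l+1$.

Fix $m'$ such that, for each $l$, the average of $\sup\psi$ over the cells $m'$ levels below $V_l'$ is at most $8l+1$. This is possible because upper Riemann sums converge to the mean.

By Theorem 7, for each large power of two $J$, the hypotheses of Lemma 14 hold at some $Q_j$ with $J<j\le2J$. The corresponding $\varepsilon$ satisfies $2^{-4J}\le\varepsilon\le2^{-\alpha J/2}$. Given $f$, the failure probabilities are summable over $J$. So almost surely on $\mathcal I$, the conclusion of Lemma 14 holds for all large $J$.

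**Step 2: Choice of the scale.** Given a large $n$, let $J$ be the least power of two with $\exp^{(K-1)}(J)\ge n$. Then $J\le2\log^{(k+2)}n$ and $\varepsilon^{-3/4}\ge J$. Among the first $n$ evaluations, the number that lie in the cell $v_{jD+K}$ is therefore at most
$$\Lambda:=2^{12J}+2JD+K\le(\log^{(k+1)}n)^{C}\le\log^{(k)}n.$$
All other points are at distance at least $2^{-2J}/C$ from $x^*$. By Theorem 6(iii), for large $n$ they satisfy
$$\Delta\ge a2^{-6J}/C\ge(\log^{(k+1)}n)^{-C}>1/\log^{(k)}n.$$
This proves the first claim. Applying it with $k+1$ in place of $k$ gives the bound on $R_n$.

**Step 3: Evaluation at centers.** The points evaluated in $v_{jD+K}$ are then centers of cells of depth at most $\Lambda$. Their coordinates are multiples of $2^{-\Lambda-1}$. By Proposition 5 and the Borel–Cantelli lemma, $x^*$ is at distance at least $4^{-\Lambda}$ from all such points, for every large $\Lambda$. By Theorem 6(iii), for $k\ge2$ and large $n$ they satisfy
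$$\Delta\ge a4^{-3\Lambda}\ge\exp\big(-(\log^{(k+1)}n)^C\big)\ge1/\log^{(k-1)}n.$$
The other points satisfy this bound by Step 2. Since $k$ is arbitrary, the last claim follows. □
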